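# THE EXTENSIVE MEDIAN PROBLEM WITH RADIUS FOR TREE-SHAPED FACILITIES ON PLANAR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extensive facility with radius consists of all points of a network within distance $r$ of its center. We allow the center to be any subtree, possibly ending inside edges, and minimize a positive combination of its length, the radius, and the weighted distances of the vertices to the facility. We prove that this problem has a deterministic polynomial-time approximation scheme on planar networks. The scheme follows from a covering theorem in which every customer has its own radius and its own penalty for being left uncovered. Suppose that a subtree of length $L$ in a planar network incurs penalty $P$. For fixed $\varepsilon>0$, we find in polynomial time a subtree of length at most $(1+\varepsilon)L$ that incurs penalty at most $(1+\varepsilon)P$ once the radii are multiplied by $1+\varepsilon$. The radii are arbitrary, and the corresponding balls may overlap. We also obtain an approximation scheme on planar networks for length plus any convex ordered median of the distances. These results hold for closed walks as well.

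**Keywords:** extensive facility, median problem, ordered median, planar graph, approximation scheme.

**Mathematics Subject Classification:** 90B80, 90C35, 68W25.

## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

Railways, pipelines and delivery routes are too large to be modeled as points. Extensive location theory represents them by paths, subtrees or cycles of a network; see the survey of Puerto *et al.* [23]. Its exact polynomial algorithms mostly concern tree networks. There, Tamir *et al.* [27] solved the centdian subtree problem, and Puerto and Tamir [24] treated convex ordered median objectives. On general networks, locating a median subtree is NP-hard [15]. Constant-factor approximations are known when its length is priced in the objective [26].

Nhan *et al.* [21] studied another kind of extensive facility: a ball whose radius is a priced decision variable. They gave a polynomial algorithm for one ball centered at a point. Herold *et al.* [13] obtained a constant-factor approximation for several such balls. We combine the two kinds by placing the radius around a subtree. This models, for instance, a transit system together with its catchment area. For prescribed radii on general networks, Marathe *et al.* [20] gave bicriteria approximations.

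On planar networks, polynomial-time approximation schemes (PTASs) are known for tours and trees through given terminals [3, 16], and for their prize-collecting versions [1]. All radii in these problems are zero. There are also schemes for connected subgraphs that dominate all vertices by adjacency [7], and for trees that touch given groups of vertices, each lying on one face [2]. Fox-Epstein *et al.* [10] gave a scheme for metric domination with one common radius, enlarged by a factor $1+\varepsilon$, but without connectivity.

Recently, Le [19] embedded planar graphs into graphs of logarithmic treewidth and derived further schemes. That embedding preserves distances in expectation, which does not control a coverage threshold. Its applications also need a dynamic program that is single-exponential in the treewidth, whereas the natural program for our problem stores distances. We know of no earlier scheme for connected facilities on planar networks with arbitrary metric coverage radii.

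### 1.2. PROBLEM SETTING

Let $G=(V,E)$ be a connected graph with positive edge lengths and vertex weights $w_v\ge0$. All data are rational. Write $A(G)$ for the set of points of the network, $d$ for distance, $\ell$ for length, and $B(x,r)$ for a closed ball.

A *connected set* is a closed connected subset of $A(G)$. A *subtree* is a connected set without cycles; it may be a single point or end inside edges. Deleting the interior of an edge on a cycle does not change the distance from any vertex to the set. It therefore suffices to construct connected sets.

For a subtree $T$ and $r\ge0$, the facility is $\{x\in A(G):d(x,T)\le r\}$. Given $\alpha,\beta,\gamma>0$, we minimize
$$F(T,r):=\gamma\,\ell(T)+\alpha r+\beta\sum_{v\in V}w_v\,(d(v,T)-r)^+ ,\tag{1.1}$$
where $t^+:=\max\{0,t\}$. If $\gamma\ge\alpha$, some optimal $T$ is a point, and we recover the problem of [21].

We also consider the convex ordered median objective
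$$\gamma\,\ell(T)+\sum_{k=1}^{n}\lambda_k\,y_{(k)},\qquad \lambda_1\ge\dots\ge\lambda_n\ge0,\quad\lambda_1>0.\tag{1.2}$$
Here $n=|V|$, and $y_{(1)}\ge\dots\ge y_{(n)}$ are the numbers $y_v=w_vd(v,T)$ in sorted order. This includes the center, $k$-centrum, centdian and median objectives.

Both objectives will be reduced to one covering problem. A *request* $i$ has a center $v_i\in V$, a radius $r_i\ge0$ and a penalty $\pi_i>0$. A set $T$ *serves* it if $d(v_i,T)\le r_i$. For a finite set $R$ of requests, put
$$\operatorname{pen}_c(T):=\sum\{\pi_i: i\in R,\ d(v_i,T)>c\,r_i\}.$$
In the *covering problem* we are given $L,P\ge0$ such that some subtree $T^*$ has $\ell(T^*)\le L$ and $\operatorname{pen}_1(T^*)\le P$. We must find a subtree $T$ with
$$\ell(T)\le(1+\varepsilon)L,\qquad \operatorname{pen}_{1+\varepsilon}(T)\le(1+\varepsilon)P.\tag{1.3}$$

We solve this problem on planar networks in polynomial time for every fixed $\varepsilon$ (Theorem 3.8), and deduce a PTAS for (1.1) and for (1.2) (Theorem 3.10).

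The framework of [3, 16] starts from a short tree through all terminals. Here even the shortest tree through the centers can be arbitrarily longer than $L$. Our main step replaces the requests by an almost equivalent family whose centers do lie on a short tree. A second step constructs a short subgraph in which both the length of a facility and its distances to these centers are almost preserved.

Section 2 proves the statements that do not need planarity. Section 3 develops the algorithm for planar networks. The constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

## 2. ON GENERAL GRAPHS

In the proofs, $\varepsilon$ is a sufficiently small power of $1/2$. A *$\delta$-net* of a finite set is a maximal subset whose pairwise distances exceed $\delta$.

We first show that contracted edges can be restored without increasing any distance to the facility.

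**Proposition 2.1.** *Let $\ell_Z$ and $d_Z$ denote length and distance when the edges of $Z\subset E$ have length zero. Any connected set $T$ can be extended in polynomial time to a connected set $T'$ with*
$$\ell(T')\le\ell_Z(T)+\ell(Z),\qquad d(v,T')\le d_Z(v,T)\quad(v\in V).$$

*Proof.* Restore the edges one at a time. Let the next edge $e$ have true length $z$, and let its ends currently be at distance $\rho$ from $T$.

If $T$ meets $e$, add $e$. Otherwise, follow a shortest path from $T$ to the first end of $e$ that it reaches, and continue through the restored edge. Add the longest initial part of this path that has length at most $z$.

In both cases, each end of $e$ is now within distance $\rho$ of the facility. An old shortest path from a vertex $v$ to $T$ either avoids $e$, or reaches an end of $e$ with length $\rho$ still to go. Hence the distance of $v$ does not increase. □

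Call an instance *normalized* if all edges have length one, a root $s\in V$ is given, $L$ is a positive integer given in unary, and every radius is a multiple of $1/\varepsilon$ not exceeding $L/\varepsilon$. In graphs with unit lengths, a *tree* will always consist of whole edges. A *reference tree* is a tree $T^*\ni s$ with $\ell(T^*)\le L$ and $\operatorname{pen}_1(T^*)\le L$.

**Proposition 2.2.** *Up to a constant factor in $\varepsilon$, the covering problem reduces in polynomial time, preserving planarity, to the following task. In a normalized instance, find a tree $T\ni s$ such that, for every reference tree $T^*$,*
$$\ell(T)\le(1+O(\varepsilon))L,\qquad \operatorname{pen}_{1+O(\varepsilon)}(T)\le\operatorname{pen}_1(T^*)+O(\varepsilon)L.\tag{2.1}$$

*Proof.* For every request, subdivide the edges at the points at distance exactly $r_i$ from $v_i$. A ball $B(v_i,r_i)$ that meets the interior of an edge now contains that edge. So we may assume that $T^*$ is a subgraph, and we try every vertex $s$ as a vertex of $T^*$. This settles the case $L=0$. If $P=0$, replace it by one third of the smallest penalty.

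Drop the requests with $r_i>L/\varepsilon$ or $d(v_i,s)>r_i+L$. If $T^*$ serves such a request, then $d(v_i,s)\le(1+\varepsilon)r_i$, so we will not pay for it either. Restrict the network to $B(s,L+L/\varepsilon)$. This ball contains $T^*$, the remaining centers, and the shortest paths by which $T^*$ serves requests.

Let $n'$ be the number of remaining edges and requests, and put $u:=\varepsilon^2L/n'$. Round the edge lengths down to multiples of $u$. This contracts segments of total length at most $\varepsilon L$. Round the radii down to multiples of $u/\varepsilon$. Each request served by $T^*$ is served again after attaching a path of length at most $u/\varepsilon$, and these paths have total length at most $\varepsilon L$.

Take $u$ as the unit and subdivide the edges. The graph has polynomial size. Use $(1+\varepsilon)L/u$ as the new length bound, and scale the penalties so that $P$ equals this bound. By Proposition 2.1, a solution of (2.1) yields (1.3) with $O(\varepsilon)$ in place of $\varepsilon$. □

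The next statement limits how often a connected set can be locally dense, over all scales together. The proof covers the set by balls of minimum total radius.

**Proposition 2.3.** *Let $T$ be a connected set and $k\ge256/\varepsilon$. For each of finitely many powers of two $h$, let $X_h\subset T$ have pairwise distances greater than $\varepsilon h$. Let $\mathcal G_h$ be a family of disjoint $k$-element subsets of $X_h$, each contained in a ball of radius $15h$. Then*
$$\sum_h h\,|\mathcal G_h|=O_\varepsilon(\ell(T)/k).$$

*Proof.* Let $\Phi(\rho)$ be the infimum of the sum of radii over finite covers of $T$ by balls of radius at most $\rho$. The function $\Phi$ is nonincreasing, and $0\le\Phi\le\ell(T)$.

Take a cover with radii at most $\varepsilon h/8$, and a point $x$ in a member of $\mathcal G_h$. On $T$, the function $d(x,\cdot)$ takes every value in $[0,\varepsilon h/4]$. Thus the balls of the cover that meet $B(x,\varepsilon h/4)$ have total radius at least $\varepsilon h/8$. They lie in $B(x,\varepsilon h/2)$, so no ball is counted for two points $x$.

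For each member of $\mathcal G_h$, replace all these balls by one ball of radius $16h$. This saves at least $k\varepsilon h/8-16h\ge k\varepsilon h/16$. Therefore
$$\Phi(\varepsilon h/8)-\Phi(16h)\ge k\varepsilon h\,|\mathcal G_h|/16 .$$
In the sum over $h$, each difference $\Phi(2^j)-\Phi(2^{j+1})$ occurs at most $\log_2(128/\varepsilon)$ times. □

Now let $\eta>0$ be a sufficiently small rational constant, and let $D$ be a connected graph with unit lengths. A path is *$\eta$-short* if the distance along it between any two of its vertices is at most $1+\eta$ times their distance in $D$.

Let $S$ and $N$ be $\eta$-short paths with a common vertex, and put $U:=V(S)\cup V(N)$. We say that $K'$ *dominates* $K$ if
$$d(y,K')\le(1+12\eta)\,d(y,K)\qquad\text{for all }y\in U.$$
In particular, $K\cap U\subset K'$. A *link* of $K'$ is a path of $D$ with both ends in $K'$.

**Proposition 2.4.** *One can construct in polynomial time a connected subgraph $D'\supset S\cup N$ of length $O_\eta(\ell(S)+\ell(N))$ with the following property. Every tree $K$ of $D$ is dominated by a closed subset of $D'$ which, together with finitely many links, is connected. The lengths of this subset and of the links sum to at most $(1+O(\eta))\ell(K)$.*

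*Proof.* On $A(D)$, put $a(x):=d(x,S)$, $b(x):=d(x,N)$ and $\omega:=a+b+1$.

*Projections.* Identify $S$ with $[0,\ell(S)]$, and let $p(y)$ be the position of $y\in V(S)$. For a vertex $x$, define
$$f_S(x):=\min\Big\{\ell(S),\ \min_{y\in V(S)}\big(p(y)+(1+\eta)d(x,y)\big)\Big\},$$
and extend $f_S$ linearly over the edges. This map is $(1+\eta)$-Lipschitz, and it fixes $S$ because $S$ is $\eta$-short. It increases lengths by a factor of at most $1+\eta$, and $d(x,f_S(x))\le3a(x)$. Define $f_N$ in the same way.

*Cutting $K$.* Choose $t\in[\eta e^{-1/\eta},\eta]$ with $\ln t$ uniformly distributed. Cut $K$ wherever $a=t\omega$ or $b=t\omega$. Along an edge, the derivative of $\ln(a/\omega)$ is at most $3/a$ in absolute value. Hence the expected sum of $a(x)$ over the cuts with $a=t\omega$ is at most $3\eta\ell(K)$. The same holds for $b$.

Also root $K$, choose $\xi$ uniformly in $[0,1/\eta)$, and cut wherever the integral of $1/\omega$ along $K$ from the root is congruent to $\xi$ modulo $1/\eta$. The expected sum of $\omega(x)$ over these cuts is $\eta\ell(K)$.

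Almost surely there are finitely many cuts, and none is at a vertex. At the three kinds of cuts, $d(x,U)$ is at most $a(x)$, $b(x)$ and $\omega(x)$, respectively. We can therefore fix $t$ and $\xi$ such that
$$\sum_{\text{cuts }x}d(x,U)\le7\eta\,\ell(K).\tag{2.2}$$
We replace each resulting closed piece $K_1$ by a dominating connected set of length at most $(1+\eta)\ell(K_1)$. Neither $a-t\omega$ nor $b-t\omega$ changes sign on $K_1$.

*Case 1.* We have $a\le t\omega$ on $K_1$; the case $b\le t\omega$ is symmetric. Use $f_S(K_1)$. For $y\in V(S)$, domination follows from the Lipschitz property. For $y\in U\setminus V(S)$ and $x\in K_1$, we have $d(y,x)\ge b(x)$ and $d(y,x)\ge1-a(x)$. Hence $2d(y,x)\ge\omega(x)-2a(x)\ge\omega(x)/2$, and
$$d(x,f_S(x))\le3\eta\,\omega(x)\le12\eta\,d(y,x).$$

*Case 2.* We have $a,b\ge t\omega$ on $K_1$. The integral of $1/\omega$ along any path in $K_1$ is at most $2/\eta$. As $\omega$ is $2$-Lipschitz, it varies on $K_1$ by a factor of at most $e^{4/\eta}$. Moreover, $K_1$ has diameter at most $(2/\eta)\max_{K_1}\omega$.

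Let $\rho$ be the least power of two that is at least $2(1+2/\eta)\max_{K_1}\omega$. Then $1\le\rho=O_\eta(|V(D)|)$. For some $y_0$ in a fixed $(\rho/2)$-net of $V(S)$,
$$K_1\subset B(y_0,\rho),\qquad d(K_1,U)\ge\theta\rho,$$
where the rational constant $\theta>0$ depends only on $\eta$.

Put $\delta:=\eta\theta\rho$ and $U_0:=U\cap B(y_0,2\rho/\eta)$. For $y\in U\setminus U_0$, any set $K'$ meeting $B(y_0,2\rho)$ satisfies
$$d(y,K')\le d(y,K_1)+3\rho\le(1+3\eta)d(y,K_1).$$
Both replacements below meet this ball, so only $y\in U_0$ needs attention. Note that $\delta\le\eta\,d(y,K_1)$.

Call the pair $(y_0,\rho)$ *thin* if $a(y)\le\delta$ for all $y\in U_0$, and *thick* otherwise. For a thin pair use $f_S(K_1)$. Its distance from $y\in U_0$ is at most $\delta+(1+\eta)(\delta+d(y,K_1))$, as required.

For a thick pair, the *targets* are $B(y_0,\rho)$ and the balls $B(z,j\delta)$, where $z$ lies in a fixed $\delta$-net of $U_0$ and $j$ is an integer with $1\le j\le4\rho/(\eta\delta)$. There are $O_\eta(1)$ targets because $S$ and $N$ are $\eta$-short. For every family of targets that includes $B(y_0,\rho)$, compute a shortest subtree meeting all its members. To do so, subdivide at the boundaries of the targets, try one vertex from each target, and apply [9].

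Replace $K_1$ by the subtree computed for the targets that $K_1$ meets. It is no longer than $K_1$, and its distance from $y\in U_0$ is at most $d(y,K_1)+3\delta$.

*The subgraph.* Let $D'$ consist of $S$, $N$ and the subtrees computed for all thick pairs, each completed to whole edges and joined to its $y_0$ by a shortest path. Each subtree has length $O_\eta(\rho)$ and $O_\eta(1)$ leaves. So a thick pair contributes length $O_\eta(\rho)$.

A thick pair has a vertex $y\in V(N)\cap U_0$ with $a(y)>\delta$. Charge the pair to the segment of $N$ of length $\delta/2$ that starts at $y$ and runs towards a common vertex of $S$ and $N$. This segment lies in $B(y_0,3\rho/\eta)$, and on it $\delta/2\le a\le3\rho/\eta$. A point of $N$ is thus charged for $O_\eta(1)$ values of $\rho$, and by $O_\eta(1)$ net points for each value. The sum of $\rho$ over the thick pairs is therefore $O_\eta(\ell(N))$.

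*Links.* At a cut $x$, both adjacent replacements come within $(1+12\eta)d(x,U)$ of a vertex of $U$ nearest to $x$. Join them by a link of length at most $3d(x,U)$. Inequality (2.2) completes the proof. □

## 3. ON PLANAR GRAPHS

We use five known results on connected planar graphs. All the constructions take polynomial time.

**(F1)** *Strips* ([16]; see also [3]). Let $T_1$ be a tree of $G$ with at least one edge. By cutting along $T_1$ and along further paths, one can split $G$ into connected plane graphs, called strips, which overlap only in copies of their boundary vertices and edges. The boundaries have total length $O(\ell(T_1)/\eta)$, and their union is connected and contains $T_1$. Each boundary consists of two paths $S,N$ with the same ends. Within the strip, $N$ is a shortest path and every proper subpath of $S$ is $\eta$-short.

**(F2)** *Subset spanner* [16]. Every connected subgraph $H_1$ is contained in a connected subgraph $H$ of length $O_\eta(\ell(H_1))$ with $d_H\le(1+\eta)d$ on $V(H_1)$. The inequality then holds for all points of $H_1$.

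**(F3)** *Contraction decomposition* [8, 17]. For every $k\ge2$, the edges can be partitioned into $k$ classes such that contracting any one class gives treewidth $O(k)$.

**(F4)** *Shortcut partition* [6, Theorem 1.2]. For every $\Delta>0$, the vertices can be partitioned into connected clusters of diameter at most $\Delta$ with the following property. In the graph obtained by contracting the clusters, the clusters of any $x,y$ are joined by a path of $O(\lceil d(x,y)/\Delta\rceil)$ edges that uses only clusters meeting a shortest $x$–$y$ path.

**(F5)** *Weak coloring* [14, Theorem 1.6]. Given a vertex order, $a$ is weakly $t$-reachable from $x$ if $a$ is the least vertex of some $x$–$a$ path with at most $t$ edges. For every $t$, there is an order in which at most $\binom{t+2}{2}(2t+1)$ vertices are weakly $t$-reachable from any vertex.

Until Theorem 3.8, the graph $G$ is planar and has unit lengths.

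### 3.1. REQUESTS ON A SHORT TREE

**Proposition 3.1.** *Given a tree $T_1\ni s$ and fixed $\eta>0$, one can construct in polynomial time a connected subgraph $H\supset T_1$ of length $O_\eta(\ell(T_1))$ with the following property. For every tree $T\ni s$, there is a tree $T'\ni s$ in $H$ with*
$$\ell(T')\le(1+\eta)\ell(T),\qquad d_H(v,T')\le\lceil(1+\eta)d(v,T)\rceil\quad(v\in V(T_1)).$$

*Proof.* We prove the bounds with $O(\eta)$ in place of $\eta$, and may assume that $T_1$ has an edge. Apply (F1). In each strip, apply Proposition 2.4 to $N$ and to $S$ without its last vertex. Let $H_1\subset G$ be the union of all boundaries and all subgraphs $D'$. Obtain $H$ from (F2).

Split $T$ at the boundary vertices. Each part lies in one strip. Replace it as in Proposition 2.4, and replace each link by a path of $H$ that is at most $1+\eta$ times as long. Every part retains its boundary vertices. Hence the resulting set $T''$, taken together with $s$, is connected. Its length is at most $(1+O(\eta))\ell(T)$.

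Consider a shortest path from $v\in V(T_1)$ to $T$. If it ends at a boundary vertex, that vertex belongs to $T''$. Otherwise, from its last boundary vertex onwards, it runs in one strip to a part of $T$ in that strip. Domination and (F2) give $d_H(v,T'')\le(1+O(\eta))d(v,T)$ in both cases.

Finally, delete the partial edges of $T''$ and take a spanning tree. This increases each distance from a vertex at most to its ceiling. □

**Corollary 3.2.** *Fix $\varepsilon$ and $c$. Suppose that all radii are integers and all centers lie on a given tree $T_1\ni s$ of length at most $cL$. Given $L'\ge0$, one can find in polynomial time a tree $T_2\ni s$ of length at most $(1+\varepsilon)L'+\varepsilon L$ with the following property. Its penalty for the radii $\lceil(1+\varepsilon)r_i\rceil$ is at most $\operatorname{pen}_1(T)$ for every tree $T\ni s$ of length at most $L'$.*

*Proof.* Construct $H$ with $\eta=\varepsilon$. By (F3), there is $Z\subset E(H)$ with $\ell(Z)\le\varepsilon L$ such that $H/Z$ has bounded treewidth. In $H/Z$, we minimize the penalty for the enlarged radii over all trees that contain $s$ and have at most $(1+\varepsilon)L'$ edges.

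To do this, label the vertices by numbers in $\{0,\dots,|V|\}$. Require that the vertices labeled zero induce a connected subgraph containing $s$, and that every other vertex has a neighbor with a smaller label. Such labels are upper bounds on the distances to that subgraph, and the true distances form such a labeling.

A dynamic program on a tree decomposition finds the best labeling. For each bag, it stores the labels, which vertices already have a smaller neighbor, the partition of the zero vertices into components, and the number of zero vertices used so far. There are polynomially many states.

By Proposition 3.1, the optimum is at most $\operatorname{pen}_1(T)$. Restore $Z$ by Proposition 2.1, which here adds only whole edges. □

### 3.2. HUBS AND AN INITIAL TREE

The next proposition describes the distances of one scale by a bounded number of intermediate vertices, which we call hubs. It is close to the metric version of weak coloring numbers of Bourneuf and Pilipczuk [4].

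**Proposition 3.3.** *There is $q=O_\varepsilon(1)$ such that, for every $h>0$, one can compute in polynomial time sets $\mathcal H_h(x)\subset V$, $x\in V$, with the following properties.*

(i) *$|\mathcal H_h(x)|\le q$ and $\mathcal H_h(x)\subset B(x,5h)$.*

(ii) *If $d(x,y)\le4h$, some $a\in\mathcal H_h(x)\cap\mathcal H_h(y)$ satisfies $d(x,a)+d(a,y)\le d(x,y)+\varepsilon h$.*

(iii) *The graph $\Gamma_h$ that joins any two hubs of a common vertex has an orientation with out-degrees at most $q$.*

*Proof.* Apply (F4) with $\Delta=\varepsilon h/2$, and choose a representative vertex in each cluster. Let $t=O(1/\varepsilon)$ bound the number of edges of the paths in (F4) for distances up to $4h$. The cluster graph is planar. Order it by (F5) with parameter $2t$, and let $q$ be the resulting bound.

Let $\mathcal H_h(x)$ consist of those representatives in $B(x,5h)$ whose clusters are weakly $t$-reachable from the cluster of $x$. This gives (i). For (ii), take the least cluster on the path from (F4). It is weakly $t$-reachable from both ends, and its representative is within $\Delta$ of a shortest $x$–$y$ path.

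For (iii), if two clusters are weakly $t$-reachable from a common cluster, then the smaller is weakly $2t$-reachable from the larger. Direct each edge towards the smaller cluster. □

Consider now a normalized instance. The *scale* of a request with $r_i>0$ is the power of two $h_i$ with $h_i\le r_i<2h_i$. Put $h_i:=0$ if $r_i=0$. In both cases $\varepsilon h_i$ is an integer. We say that $T$ *$z$-serves* $i$ if
$$d(v_i,T)\le r_i+z\varepsilon h_i .$$
Write $p_z(R',T)$ for the total penalty of the requests in $R'$ that $T$ does not $z$-serve.

**Proposition 3.4.** *One can compute in polynomial time a set $R_0\subset R$ and a tree $T_0\ni s$ of length $O_\varepsilon(L)$ that $2$-serves all of $R_0$. For every reference tree $T^*$, the requests outside $R_0$ that $T^*$ serves have total penalty at most $4\varepsilon L$.*

*Proof.* Let $\partial X$ be the set of edges leaving $X\subset V$. Maximize $\sum_i\pi_iy_i$ subject to $x\ge0$, $x(E)\le L$, $0\le y_i\le2\varepsilon$, and
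$$x(\partial X)\ge y_i\qquad\text{whenever } V\cap B(v_i,r_i)\subset X\subset V\setminus\{s\}.$$
This linear program is solvable with a minimum-cut separation oracle. For an optimal $(x,y)$, put $R_0:=\{i:y_i\ge\varepsilon\}$.

The vector $(1-2\varepsilon)x+2\varepsilon\mathbf 1_{T^*}$ is feasible with the values $2\varepsilon$ for the requests served by $T^*$, and $(1-2\varepsilon)y_i$ for the others. By optimality,
$$\sum_{i\text{ served}}\pi_i(2\varepsilon-y_i)\le2\varepsilon\sum_{i\text{ not served}}\pi_iy_i\le4\varepsilon^2L .$$
This proves the last assertion. Put $\hat x:=x/\varepsilon$.

We first approach the requests within a constant factor. Scan the requests of $R_0$ with $d(v_i,s)>2r_i$ by nondecreasing radius. Select a request if $B(v_i,2r_i)$ is disjoint from the corresponding balls of those already selected. Each selected ball contains $r_i$ edge-disjoint cuts of $\hat x$-weight at least one. Hence the selected radii sum to at most $L/\varepsilon$.

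The capacities $\hat x$ support a unit flow from $s$ to each selected $B(v_i,r_i)$. Additional capacity of total size at most $r_i$ prolongs this flow to $v_i$. So the cut relaxation of the Steiner tree problem for $s$ and the selected centers has value at most $2L/\varepsilon$. By [12], we find a tree $\widetilde T$ through them of length at most $4L/\varepsilon$. It satisfies $d(v_i,\widetilde T)\le4r_i$ for all $i\in R_0$.

For each scale $h>0$, consider the requests of $R_0$ of that scale that $\widetilde T$ does not $2$-serve. By Proposition 3.3(ii), the sets
$$A_i:=\mathcal H_h(v_i)\cap B(v_i,r_i+2\varepsilon h)$$
are nonempty. Choose a maximal family $M_h$ of these requests with pairwise disjoint sets $A_i$. Join all vertices of these sets to $\widetilde T$, at a cost of at most $11qh|M_h|$. By maximality, the resulting tree $T_0$ $2$-serves all of $R_0$.

For $i\in M_h$, consider the vertices $v$ with $r_i\le d(v_i,v)<r_i+\varepsilon h$. Their incident edges contain $\varepsilon h$ disjoint cuts of $\hat x$-weight at least one. Each such $v$ has a hub in $A_i$, so it occurs for at most $q$ members of $M_h$. Moreover, $\varepsilon h<d(v,\widetilde T)\le11h$, so it occurs for $O_\varepsilon(1)$ scales. Thus $\sum_h\varepsilon h|M_h|=O_\varepsilon(\hat x(E))=O_\varepsilon(L)$. □

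### 3.3. REDUCING THE SET OF REQUESTS

List the vertices of $T_0$ along an Euler tour from $s$. Append copies of $s$ until the number $\Lambda$ of entries is a power of two with $L\le\Lambda=O_\varepsilon(L)$. A *block* is a dyadic interval $I$ of this list, and $c_I$ denotes its first vertex.

Assign each $i\in R_0$ with $r_i>0$ to a block $I$ of size $\varepsilon h_i$ that contains a vertex of $T_0$ nearest to $v_i$. Then
$$d(v_i,c_I)\le r_i+3\varepsilon h_i.\tag{3.1}$$
Let $\pi(I)$ be the total penalty assigned to $I$, and put
$$\sigma(I):=\sum_{J\subset I}\min\{\pi(J),|J|\},$$
where the sum runs over all blocks contained in $I$, including $I$.

Fix a small constant $\delta>0$. Call $I$ *light* if $\pi(I)<\delta|I|$, *crowded* if $\sigma(I)>|I|/\delta$, and *regular* if it is neither. For each nonregular block with $\pi(I)>0$, replace its requests by one *proxy request* with center $c_I$, radius $2|I|$ and penalty $\pi(I)$.

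**Proposition 3.5.** *The regular blocks have total size at most $\Lambda/\delta^2$. If $\delta$ is small enough in terms of $\varepsilon$, every reference tree $T^*$ extends to a tree $T^\circ$ of length at most $(1+\varepsilon)L$ with the following property. Its penalty for the proxies exceeds the penalty of $T^*$ for the replaced requests by at most $\varepsilon L$.*

*Proof.* A regular block satisfies $|I|\le\delta^{-1}\min\{\pi(I),|I|\}$. The total size is therefore at most $\delta^{-1}\sum\sigma(I)$, summed over the maximal regular blocks. These blocks are disjoint, which gives the bound $\Lambda/\delta^2$.

Put $\kappa:=8/\varepsilon$ and $k_0:=1+\log_2\kappa$. If $d(c_I,T^*)\le2|I|$, then $T^*$ serves the proxy of $I$. Call $I$ *far* if $d(c_I,T^*)>\kappa|I|$. By (3.1), $T^*$ serves no request assigned to a far block, so it already pays $\pi(I)$.

Call the remaining blocks *intermediate*. Every entry of such a block has distance in $(|I|,(\kappa+1)|I|]$ from $T^*$. Hence each entry lies in at most $k_0$ intermediate blocks. In particular, the light intermediate blocks carry total penalty at most $\delta k_0\Lambda$.

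Let $I$ be crowded and intermediate. All its subblocks of size at most $|I|/\kappa$ are far, and the others contribute at most $k_0|I|$ to $\sigma(I)$. If $\delta\le1/(2k_0)$, its far subblocks therefore carry penalty at least $|I|/(2\delta)$.

Each far block lies in at most $k_0$ intermediate blocks, and $\operatorname{pen}_1(T^*)\le L$. So the crowded intermediate blocks have total size at most $2\delta k_0L$. Joining their vertices $c_I$ to $T^*$ costs at most $2\delta k_0\kappa L$ and serves their proxies. Choose $\delta$ so that this cost and $\delta k_0\Lambda$ are both at most $\varepsilon L$. □

A regular block may still contain arbitrarily many requests. We thin them out by the sensitivity sampling of Langberg and Schulman [18]. The total sensitivity is bounded by a random coloring argument familiar from set-pair inequalities.

**Proposition 3.6.** *Fix $q'$, $m$ and $\varepsilon$. Given finitely many sets $C_i$ of size at most $q'$, with weights $\pi_i>0$, put*
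$$M(Y):=\sum\{\pi_i:C_i\cap Y=\emptyset\}.$$
*One can find in polynomial time a reweighted subfamily, of size bounded in terms of $q'$, $m$ and $\varepsilon$, whose corresponding function $M'$ satisfies*
$$M(Y)/(1+\varepsilon)\le M'(Y)\le(1+\varepsilon)M(Y)\qquad\text{whenever }|Y|\le m.$$

*Proof.* Let $\mu_i$ be the maximum of $\pi_i/M(Y)$ over all sets $Y$ with $|Y|\le m$ and $Y\cap C_i=\emptyset$. Let $Y_i$ attain it.

Color the ground set red and blue uniformly at random. Call $i$ good if $C_i$ is red and $Y_i$ is blue. This has probability at least $2^{-q'-m}$. If $i$ and $j$ are good, then $C_j\cap Y_i=\emptyset$. So $M(Y_i)$ is at least the total weight of the good indices, and their values $\mu_i$ sum to at most one. Taking expectations gives $\mu:=\sum_i\mu_i\le2^{q'+m}$.

Draw $n_0$ indices independently with probabilities $\mu_i/\mu$, and give a drawn index the weight $\pi_i\mu/(n_0\mu_i)$. If $M(Y)=0$, then $M'(Y)=0$. Otherwise, $M'(Y)/M(Y)$ is the sample average of
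$$g_Y(i):=\frac{\mu\,\pi_i}{\mu_iM(Y)}\,\mathbf 1[C_i\cap Y=\emptyset],$$
which takes values in $[0,\mu]$ and has mean one.

On a fixed sample, $g_Y$ is determined up to a positive factor by the intersection of $Y$ with the union of the sampled sets. There are at most $(q'n_0+1)^m$ such intersections. For each of them, only the largest factor matters in the absolute value of a signed sum. Symmetrization and Massart's lemma [25, Chapter 26] now give
$$\mathbb E\max_Y\Big|\frac{M'(Y)}{M(Y)}-1\Big|\le2\mu\sqrt{\frac{2\ln\big(2(q'n_0+1)^m\big)}{n_0}} .$$
For a sufficiently large constant $n_0$, this is at most $\varepsilon/2$, so a suitable sample exists. We find one by enumerating all samples and all subsets $Y$ of $\bigcup_iC_i$ of size at most $m$. □

Let $R_1$ be the set of requests assigned to regular blocks.

**Proposition 3.7.** *One can compute in polynomial time a subset $Q\subset R_1$, with new penalties, such that $\sum_{i\in Q}r_i=O_\varepsilon(L)$ and the following holds. Every tree $T$ can be extended in polynomial time to a tree $T^+$ with $\ell(T^+)\le(1+\varepsilon)\ell(T)$ and, for $z=1,\dots,7$,*
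$$p_{z+3}(Q,T^+)\le(1+\varepsilon)\,p_z(R_1,T),\qquad p_{z+3}(R_1,T^+)\le(1+\varepsilon)\,p_z(Q,T).$$

*Proof.* Let $i\in R_1$ have scale $h$ and block $I$. By (3.1) and Proposition 3.3(ii), we can choose an *anchor*
$$a\in\mathcal H_h(v_i)\cap\mathcal H_h(c_I),\qquad d(v_i,a)\le r_i+4\varepsilon h.$$
Group the requests by the pair $(h,a)$. A tree containing $a$ $4$-serves the whole group. Each block gives at most $q$ anchors, so the scales of the groups sum to at most $q\Lambda/(\varepsilon\delta^2)$.

Associate with $i$ the set
$$C_i:=\{(b,j): b\in\mathcal H_h(v_i),\ j\in\mathbb Z,\ j\ge-10,\ d(v_i,b)+j\varepsilon h\le r_i\},$$
which has size $O_\varepsilon(1)$. Apply Proposition 3.6 to each group, with a constant $m=O_\varepsilon(1)$ fixed below. Let $Q$ be the union of the subfamilies. The bound on $\sum_{i\in Q}r_i$ follows.

Given $T$, let $X_h$ be an $\varepsilon h$-net of $V(T)$. For a group $(h,a)$, let $W$ be the set of hubs of vertices of $X_h$ that equal $a$ or are adjacent to $a$ in $\Gamma_h$. Call the group *overloaded* if $|W|>m$. Obtain $T^+$ by joining the anchors of all overloaded groups to $T$. Overloaded groups then contribute nothing to the left sides of the two inequalities.

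*Groups that are not overloaded.* Put
$$Y:=\Big\{\Big(b,\Big\lceil\frac{d(b,T)}{\varepsilon h}\Big\rceil-z-3\Big):b\in W\Big\},$$
so that $|Y|\le m$. If $C_i$ meets $Y$, then $T$ $(z+3)$-serves $i$ by the triangle inequality.

Conversely, suppose that $T$ $z$-serves $i$. Some $x\in X_h$ is within $r_i+(z+1)\varepsilon h\le4h$ of $v_i$. A common hub $b$ of $x$ and $v_i$ satisfies
$$d(v_i,b)+d(b,T)\le r_i+(z+2)\varepsilon h.$$
Both $a$ and $b$ are hubs of $v_i$, so $b\in W$. Hence $C_i$ meets $Y$.

Thus $M(Y)$ lies between the values $p_{z+3}(\cdot,T)$ and $p_z(\cdot,T)$ of the group. The same holds for $M'(Y)$ and the subfamily. Proposition 3.6 gives both inequalities for this group.

*The length of $T^+$.* Use the orientation of Proposition 3.3(iii). Say that $x\in X_h$ *supports* $a$ if some edge of $\Gamma_h$ is directed from a hub of $x$ to $a$. Such an $x$ lies in $B(a,15h)$, and each $x$ supports at most $q^2$ anchors.

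The anchor of an overloaded group has at least $m-q$ in-neighbors in $W$, and hence at least $(m-q)/q$ supporters. By Hall's theorem, the overloaded groups of scale $h$ can be given disjoint sets of
$$k:=\lfloor(m-q)/q^3\rfloor$$
supporters each. By Proposition 2.3, the scales of all overloaded groups sum to $O_\varepsilon(\ell(T)/k)$, with a constant independent of $m$. Joining an anchor costs at most $15h$. For a sufficiently large $m=O_\varepsilon(1)$, the total cost is at most $\varepsilon\ell(T)$. □

### 3.4. THE APPROXIMATION SCHEMES

**Algorithm 1.** Covering in a normalized planar instance.

**Input:** A normalized planar instance and $\varepsilon$.

1. Compute $T_0$ and $R_0$ by Proposition 3.4.
2. Compute the blocks, the proxies and the set $Q$.
3. Join the centers of $Q$ to $T_0$ by shortest paths, obtaining a tree $T_1$.
4. Form an instance from the requests of $R_0$ with radius zero, the proxies, and the requests of $Q$ with their radii raised to $r_i+4\varepsilon h_i$.
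5. Apply Corollary 3.2 to this instance with $L':=(1+\varepsilon)^2L$, obtaining $T_2$.

**Output:** The extension $T_2^+$ from Proposition 3.7.

Every center of $Q$ is within $2r_i$ of $T_0$. Hence $\ell(T_1)=O_\varepsilon(L)$, and the algorithm runs in polynomial time. Its output has length at most $(1+O(\varepsilon))L$.

Let $T^*$ be a reference tree. The tree $(T^\circ)^+$ has length at most $L'$. By Proposition 3.5, and Proposition 3.7 with $z=1$, its penalty in the instance of Step 4 is at most
$$P':=(1+\varepsilon)\,p_0(R_0,T^*)+\varepsilon L.$$
Thus $T_2$ pays at most $P'$ for the enlarged radii of Corollary 3.2.

Under this enlargement, zero radii stay zero. The radius of a proxy becomes at most $3|I|$, so by (3.1) a tree that serves it $6$-serves all the requests it replaced. The radius of a request of $Q$ becomes at most $r_i+7\varepsilon h_i$. Proposition 3.7 with $z=7$ therefore gives
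$$p_{10}(R_0,T_2^+)\le(1+\varepsilon)P'.$$

By Proposition 3.4, the total penalty of $R\setminus R_0$ is at most $p_0(R\setminus R_0,T^*)+4\varepsilon L$. Since $\operatorname{pen}_1(T^*)\le L$, we conclude that
$$\operatorname{pen}_{1+10\varepsilon}(T_2^+)\le\operatorname{pen}_1(T^*)+O(\varepsilon)L.$$
This is (2.1). With Proposition 2.2, we have proved the covering theorem.

**Theorem 3.8.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with the following guarantee. Its input is a planar network, requests with arbitrary radii and penalties, and numbers $L,P\ge0$. If some subtree $T^*$ has $\ell(T^*)\le L$ and $\operatorname{pen}_1(T^*)\le P$, the algorithm returns a subtree $T$ with*
$$\ell(T)\le(1+\varepsilon)L,\qquad\operatorname{pen}_{1+\varepsilon}(T)\le(1+\varepsilon)P.$$

For $P=0$, the subtree comes within $(1+\varepsilon)r_i$ of every center. More general service costs are obtained by placing several requests at one vertex.

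**Corollary 3.9.** *Fix $0<\varepsilon\le1$. In a planar network, let each vertex have an explicitly given continuous, nondecreasing, piecewise linear function $\varphi_v$ with $\varphi_v(0)=0$. Let $L\ge0$ and $P>0$, and suppose that some subtree $T^*$ of length at most $L$ has $\sum_v\varphi_v(d(v,T^*))\le P$. Then one can find in polynomial time a subtree $T$ with*
$$\ell(T)\le(1+\varepsilon)L,\qquad\sum_v\varphi_v\Big(\frac{d(v,T)}{1+\varepsilon}\Big)\le(1+2\varepsilon)P.$$

*Proof.* Put $u:=\varepsilon P/n$. For each $v$ and $j=1,\dots,\lceil2P/u\rceil+1$, create a request at $v$ with penalty $u$ and radius $\sup\{t:\varphi_v(t)\le ju\}$, if this is finite. Then $\operatorname{pen}_1(T^*)\le P$. Apply Theorem 3.8.

Suppose that $n_v$ requests at $v$ are counted in $\operatorname{pen}_{1+\varepsilon}(T)$. Since $n_vu\le2P$, the index $n_v+1$ lies in the above range. Hence $\varphi_v(d(v,T)/(1+\varepsilon))\le(n_v+1)u$. Now sum over $v$. □

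When the radius is a decision variable, its enlargement can be paid for in the objective. No constraint is then relaxed.

**Theorem 3.10.** *On planar networks, the minimization of (1.1) over subtrees and radii has a deterministic polynomial-time approximation scheme. So does the minimization of (1.2) over subtrees.*

*Proof.* If at most one vertex has positive weight, the optimum is zero. Otherwise, two such vertices $v,v'$ satisfy $\ell(T)+d(v,T)+d(v',T)\ge d(v,v')$. This gives a positive lower bound of polynomial encoding length on the optimum $\mathrm{OPT}$. Also $\mathrm{OPT}\le\gamma\ell(G)$. By trying powers of two, we may assume that we know $\Theta$ with $\mathrm{OPT}\le\Theta\le2\,\mathrm{OPT}$.

*Objective (1.1).* Round the three terms of an optimal solution up to positive multiples of $\varepsilon\Theta$. Write them as $\gamma L$, $\alpha r$ and $P$, and try all $O(\varepsilon^{-3})$ possibilities. Apply Corollary 3.9 with $\varphi_v(t)=\beta w_v(t-r)^+$. For the correct choice,
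$$F(T,(1+\varepsilon)r)\le(1+\varepsilon)\big(\gamma L+\alpha r+(1+2\varepsilon)P\big)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Objective (1.2).* We enumerate thresholds as in [5]. Let $S_k(y)$ be the sum of the $k$ largest entries of $y$. With $\lambda_{n+1}:=0$, the ordered median equals $\sum_k(\lambda_k-\lambda_{k+1})S_k(y)$.

Round each $k$ down to the set $\mathcal K$ of numbers $\lceil(1+\varepsilon)^j\rceil\le n$, $j\ge0$. This lowers the objective by a factor of at most $1+\varepsilon$. The ordered median becomes $\sum_{k\in\mathcal K}\nu_kS_k(y)$, where $\nu_k\ge0$ and $\sum_k\nu_k=\lambda_1$. By [22],
$$S_k(y)=\min_{t\ge0}\Big(kt+\sum_v(y_v-t)^+\Big),$$
and the minimum is attained at $t=y_{(k)}$.

For an optimal subtree, these thresholds are nonincreasing in $k$ and at most $\Theta/\lambda_1$. Round them up to numbers $t_k$ of the form $(1+\varepsilon)^j\varepsilon\Theta/(n\lambda_1)$, $j\ge0$. This adds $O(\varepsilon)\Theta$ to the objective. There are $O_\varepsilon(\log n)$ indices and $O_\varepsilon(\log n)$ possible values, and hence polynomially many monotone sequences $(t_k)$.

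Try all of them with $\varphi_v(t)=\sum_k\nu_k(w_vt-t_k)^+$, and enumerate $L$ and $P$ as before. Evaluate the output of Corollary 3.9 with the thresholds $(1+\varepsilon)t_k$. For the correct choice, its rounded objective is at most
$$(1+\varepsilon)\Big(\gamma L+\sum_k\nu_kkt_k+(1+2\varepsilon)P\Big)\le(1+O(\varepsilon))\,\mathrm{OPT}.\qquad\square$$

**Example 3.11.** Let $\beta=\gamma=1$ and $\alpha=n$. Give weight one to a set of terminals and weight zero to all other vertices. Any $T$ extends to a subtree through all terminals of length at most $F(T,r)$. So the optimum of (1.1) is the length of a minimum Steiner tree. This problem is strongly NP-hard on planar graphs [11]. Hence (1.1) has no fully polynomial approximation scheme on planar networks unless P = NP.

Finally, consider a closed walk made of finitely many edge segments. Its length is counted with multiplicity, and distances are measured to the set of points it visits.

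**Theorem 3.12.** *Theorem 3.8, Corollary 3.9 and Theorem 3.10 remain true on planar networks when subtrees are replaced by closed walks.*

*Proof.* Whenever a path is attached to a facility, traverse it in both directions. A closed walk can be assumed to use each edge at most twice, so Proposition 2.1 holds with $2\ell(Z)$. Propositions 2.2, 3.4, 3.5 and 3.7 use only attachments, the removal of partial edges, and the fact that the visited set is connected and no longer than the walk. They hold with adjusted constants. The auxiliary objects $T_0$ and $T_1$ remain trees.

In Proposition 2.4, let $K$ be a walk, and cut it into subwalks by the same rules. We additionally require the first and last points of each replacement to dominate the first and last points of the piece, respectively. The projections have this property, since their estimates apply to each single point.

For a thick pair, prescribe three families of targets: those met by the walk, those containing its first point, and those containing its last point. Each family includes $B(y_0,\rho)$. There are still $O_\eta(1)$ choices. For each feasible choice, a shortest walk consists of $O_\eta(1)$ shortest paths and has length $O_\eta(\rho)$. It is found by enumerating the visited points and their order.

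At a cut $x$, the end of one replacement and the start of the next are now within $3d(x,U)$ of each other. The links therefore produce a walk, and ends lying in $U$ stay fixed. Proposition 3.1 follows by splitting the closed walk at every visit to a boundary vertex.

In Corollary 3.2, the dynamic program also chooses edge multiplicities in $\{0,1,2\}$ between zero vertices, and stores their sum and the degree parities. It requires the chosen edges to connect the zero vertices with all degrees even. The remaining arguments are unchanged, with the upper bound $2\gamma\ell(G)$ on the optimum. □

## 4. CONCLUSIONS

On planar networks, an extensive facility with a priced radius can be located almost optimally in polynomial time, even when its center is an arbitrary subtree or closed walk. The same holds for length plus a convex ordered median. Both results come from a covering theorem that allows arbitrary radii, overlaps and penalties.

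The algorithms are of theoretical interest, since the exponent of the running time grows quickly with $1/\varepsilon$. Facilities are allowed to end inside edges, and Proposition 2.1 relies on this. Theorem 3.8 enlarges prescribed radii by the factor $1+\varepsilon$, and we leave open whether this can be avoided. Other natural questions are whether a running time of the form $f(\varepsilon)n^{O(1)}$ is possible, and whether the results extend to networks excluding a fixed minor.
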